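\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Pa}{\mathcal P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\EXP}{\mathbb E}
\newcommand{\PROB}{\mathbb P}
\newcommand{\IND}{\mathbb I}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\App}{\operatorname{App}}
\newcommand{\Rp}{R^{\mathrm{part}}}

\title{On the price of local privacy in binary classification with metric space valued predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification when the predictor has an arbitrary known distribution on a separable metric space and the regression function has a prescribed modulus of continuity. We determine the minimax excess error probability up to one logarithmic factor, with universal constants, both for raw data and under $\alpha$-local differential privacy, where $n^{-1/2}\le\alpha\le1$. There are two consequences, each valid up to this factor. First, adding Laplace noise to the signed cell indicators of a suitable random partition is optimal among all sequentially interactive mechanisms. Second, $n$ privatised observations are at least as good as $\alpha\sqrt n$ raw ones. Both consequences extend to the margin condition with exponent $\gamma\le1$, with the fourth power of the logarithm and an additive term $(n\alpha^2)^{-1/2}$. For Lipschitz regression functions, the distribution need not be known if sufficiently many public prototypes are available, and the partition is then obtained by merging their Voronoi cells. Examples show that the logarithm in the first consequence is sharp. In the second, the square root is sharp and the logarithm is sharp up to a factor $\log\log n$.
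\end{abstract}

\section{Introduction}

Let $X$ be a random element of a separable metric space $(\X,\rho)$ with distribution $\mu$, called the design, and let $Y\in\{\pm1\}$ be its label. Write $m(x)=\EXP[Y\mid X=x]$ for the regression function, $L(g)=\PROB\{g(X)\ne Y\}$ for the error probability of a decision $g$, and $L^*$ for its minimum. The excess error probability is
\begin{equation}\label{excess}
\Ex_m(g)=L(g)-L^*=\int|m|\,\IND_{\{g\ne\sign m\}}\,d\mu=\frac12\int(|m|-gm)\,d\mu .
\end{equation}
The raw data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$.

Smoothness is described by a function $\omega\colon\X\times\X\to[0,\infty)$ such that, for each $x$, $\omega(x,z)\to0$ as $z\to x$. The regression function is assumed to lie in
\[
\F=\{m\colon\X\to[-1,1]\,:\,|m(x)-m(z)|\le\omega(x,z)\text{ for all }x,z\in\X\}.
\]
The choices $\omega=\rho$ and $\omega=\rho^\beta$ give the Lipschitz and H\"older classes. Let $S_{x,r}$ be the closed ball of radius $r$ around $x$, and let $h$ be increasing with $h(s)\downarrow0$ as $s\downarrow0$. For $\mu$ without atoms, the choice
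\begin{equation}\label{genlip}
\omega(x,z)=h(\mu(S_{x,\rho(x,z)}))
\end{equation}
gives the generalized Lipschitz condition of Gy\"orfi and Weiss \cite{GyWe21}.

Gy\"orfi, Kroll and Walk \cite{GKW} analysed the {\sc Proto-NN} classifier, which votes in the Voronoi cells of $k$ public prototypes. They made it locally private by adding Laplace noise to the signed cell indicators. Their bound on the estimation error is of order $\sqrt{k/n}$ for raw data and $k/\sqrt{n\alpha^2}$ for privatised data. These are upper bounds for one rule, and they leave two questions open. Can another mechanism do much better than a noisy histogram in some metric space? And how much can privacy cost in a general metric space?

The aim of this paper is to answer both questions for every design separately. For known $\mu$ and $n^{-1/2}\le\alpha\le1$, we give one formula that determines the public and the private minimax risk over $\F$ up to a logarithmic factor. Up to that factor, a noisy histogram on a suitable random partition is optimal, and privacy at worst replaces $n$ by $\alpha\sqrt n$. No density, dimension or doubling assumption is made. For general classes of regression functions no such comparison holds: parities are learnable from few raw observations but require exponentially many locally private ones, see Kasiviswanathan et al.\ \cite{KLNRS}.

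In Euclidean space, Berrett and Butucea \cite{BeBu19} found the private minimax rate under the strong density assumption. Gy\"orfi and Kroll \cite{GyKr25} and Cs\'aji et al.\ \cite{CGTW} obtained rates without that assumption, and Ma and Yang \cite{MaYa} used public data. Edmonds, Nikolov and Ullman \cite{ENU} described non-interactive, distribution-free private learning by factorization norms. For raw functional data, Mas \cite{Mas} proved pointwise lower bounds through small ball probabilities, and Meister \cite{Mei} treated the least favourable design. Fixed product designs on Hilbert spaces were studied by Adcock, Maier and Parhi \cite{AMP} and by Liu \cite{Liu}. The entropy method of Yang and Barron \cite{YaBa} applies to non-private regression with any design, but does not describe the effect of privacy. We know of no earlier determination of the private risk for all designs.

Section~\ref{s:pub} introduces the formula and treats raw data (Theorem~\ref{t:pub}). Section~\ref{s:priv} contains the main result (Theorem~\ref{t:priv}), its versions for the margin condition and for unknown designs (Theorems~\ref{t:margin} and~\ref{t:proto}), and the examples on the logarithm (Theorem~\ref{t:sharp}). The proofs are collected in Section~\ref{s:proofs}. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change.

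\section{Classification from non-private data}\label{s:pub}

For a finite Borel partition $\Pa$ of $\X$, the partitioning classifier assigns to each cell $A\in\Pa$ the sign of
\[
\nu_n(A)=\frac1n\sum_{i=1}^nY_i\IND_{\{X_i\in A\}} .
\]
The partition may be random, but is independent of the data. For $\G\subset\F$ put
\[
R_n(\G)=\inf_{g_n}\sup_{m\in\G}\EXP\{\Ex_m(g_n)\},
\]
where $g_n$ runs through all randomised classifiers based on $n$ raw observations. Let $\Rp_n(\G)$ be the same quantity with the infimum restricted to partitioning classifiers. In both cases $\mu$ is fixed and the classifier may depend on it. We omit the argument when $\G=\F$.

Rates of local averaging rules are usually found by balancing the radius of a ball against its probability. We do the same, but replace $\rho$ by the distances that the class $\F$ can detect on average. For a finitely supported probability measure $\pi$ on $\F$, set
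\[
d_\pi(x,z)=\int|f(x)-f(z)|\,\pi(df),\qquad
V_\pi(x,r)=\int e^{-d_\pi(x,z)/r}\mu(dz).
\]
Thus $V_\pi(x,r)$ is a smoothed probability of a $d_\pi$-ball of radius $r$. Let $\theta\in\{1/2,1\}$ and $0<\tau\le1$. The left-hand side of the equation
\begin{equation}\label{balance}
r\,V_\pi(x,r)^\theta=\tau
\end{equation}
increases strictly and continuously from $0$ to $\infty$. Let $r_\pi(x)$ be the minimum of its solution and $1$, and define
\[
\Gamma_\theta(\tau)=\sup_\pi\int r_\pi(x)\,\mu(dx),\qquad \Lambda=\log(e/\tau).
\]
Since $V_\pi\le1$, we have $r_\pi\ge\tau$ and $\Gamma_\theta(\tau)\ge\tau$.

\begin{theorem}\label{t:pub}
Let $\tau=n^{-1/2}$. For every separable metric space, every design $\mu$ and every $\omega$ as above,
\[
c\,\Gamma_{1/2}(\tau)\le R_n\le\Rp_n\le39\,\Lambda\,\Gamma_{1/2}(\tau).
\]
\end{theorem}

The value $\theta=1$ will describe privatised data, so the next remarks cover both values.

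\medskip\noindent
{\sc Remark 1.}
Let $\X=[0,1]^D$ and let $\omega=\rho$ be the Euclidean distance. Then $d_\pi\le\rho$ for all $\pi$, while $d_\pi\ge\rho/D$ if $\pi$ is uniform on the coordinate functions. Up to a factor $D$, one may therefore solve \eqref{balance} with $\rho$ in place of $d_\pi$, whatever $\mu$ is. For the uniform design this gives the familiar orders $n^{-1/(2+D)}$ and, with $\theta=1$ and $\tau=(n\alpha^2)^{-1/2}$, $(n\alpha^2)^{-1/(2+2D)}$.

\medskip\noindent
{\sc Remark 2.}
In general $d_\pi$ cannot be replaced by $\rho$. For the uniform distribution on the unit sphere of $\mathbb R^D$, balls of radius $1$ have exponentially small probability. However, for $\omega=\rho$, concentration of measure gives $\iint d_\pi\,d\mu\,d\mu\le C/\sqrt D$. By Jensen's inequality, $r_\pi(x)\le e\tau+\int d_\pi(x,z)\mu(dz)$. Hence $\Gamma_\theta(\tau)\le e\tau+C/\sqrt D$.

\medskip\noindent
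{\sc Remark 3.}
Assume \eqref{genlip}, and let $\rho(x,X)$ have a continuous distribution function for each $x$. Then $V_\pi(x,r)\ge1/(ek)$ for $r\ge h(1/k)$, so that
\[
\Gamma_\theta(\tau)\le h(1/k)+e\tau k^\theta\qquad\text{for all }k\ge1 .
\]
These are the two bounds of \cite{GKW} with the margin exponent set to zero.

\section{Classification from privatised data}\label{s:priv}

In a sequentially interactive mechanism, the $i$-th dataholder releases a message $Z_i$ in a standard Borel space. It is drawn from a kernel $Q_i(\cdot\mid X_i,Y_i,Z_0,\dots,Z_{i-1})$, where $Z_0$ is public randomness independent of the data. The mechanism is $\alpha$-locally differentially private ($\alpha$-LDP) if changing $(X_i,Y_i)$ changes the probability of any event under $Q_i$ by a factor of at most $e^\alpha$. Let $R_{n,\alpha}(\G)$ be the minimax excess error probability over $\G$, with the infimum taken over all such mechanisms and all classifiers based on $Z_0,\dots,Z_n$. Both may depend on $\mu$. In particular, they may use any number of unlabelled prototypes.

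The mechanism of \cite{BeBu19,GKW} is non-interactive. Given a published finite partition $\Pa$, it releases
\begin{equation}\label{mech}
Z_{i,A}=Y_i\IND_{\{X_i\in A\}}+\frac{2\sqrt2}{\alpha}\,\epsilon_{i,A},\qquad A\in\Pa,
\end{equation}
with independent centred Laplace variables $\epsilon_{i,A}$ of variance one. It is $\alpha$-LDP. The cell $A$ receives the sign of $\widetilde\nu_n(A)=n^{-1}\sum_iZ_{i,A}$. Let $\Rp_{n,\alpha}(\G)$ be the minimax risk when only the distribution of the random partition in this procedure may be chosen.

Throughout this section,
\[
n^{-1/2}\le\alpha\le1,\qquad \tau=\frac1{\alpha\sqrt n},\qquad N=\lfloor\alpha\sqrt n\rfloor .
\]

\begin{theorem}\label{t:priv}
For every separable metric space, every design $\mu$ and every $\omega$ as above,
\[
c\,\Gamma_1(\tau)\le R_{n,\alpha}\le\Rp_{n,\alpha}\le39\,\Lambda\,\Gamma_1(\tau).
\]
Moreover, $c\,\Gamma_1(\tau)\le R_N$.
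\end{theorem}

Thus privacy changes the balance $nr^2V=1$ into $n\alpha^2r^2V^2=1$. This is the general form of the doubling of the dimension observed in \cite{BeBu19}. Eliminating $\Gamma_1$ answers the two questions of the introduction.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{t:priv},
\[
\Rp_{n,\alpha}\le C\Lambda\,R_{n,\alpha}\qquad\text{and}\qquad R_{n,\alpha}\le C\Lambda\,R_N .
\]
\end{cor}

\noindent
{\sc Remark 4.}
If $R_n=O(n^{-a})$, then $R_{n,1}=O(n^{-a/2}\log n)$. For $0<a<1/2$ the exponent $a/2$ cannot be improved. Take $\X=\mathbb N$, let $\F$ consist of all functions into $[-1,1]$, and let $\mu(\{j\})$ be proportional to $j^{-b}$ with $b=1/(1-a)$. Use the cells $\{1\},\dots,\{k\}$ and $\{j>k\}$, with $k\asymp n^{1/b}$ for raw data and $k\asymp\tau^{-1/b}$ for privatised data. Then \eqref{risk} below gives $R_n=O(n^{-a})$ and $R_{n,\alpha}=O(\tau^a)$. Lemma~\ref{l:assouad}, applied to small multiples of the indicators of $k+1,\dots,2k$, gives matching lower bounds.

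\medskip
Next we impose the margin condition used in \cite{GKW}. For $c^*>0$, let $\F_\gamma$ be the set of $m\in\F$ with
\begin{equation}\label{margin}
\mu\{0<|m|\le t\}\le c^*t^\gamma\qquad\text{for all }t>0 .
\end{equation}

\begin{theorem}\label{t:margin}
Under the conditions of Theorem~\ref{t:priv}, let $0<\gamma\le1$. Then, with $C$ depending only on $c^*$,
\[
\Rp_{n,\alpha}(\F_\gamma)\le C\Lambda^4\Bigl(\min\{R_{n,\alpha}(\F_\gamma),R_N(\F_\gamma)\}+\tau\Bigr).
\]
\end{theorem}

So far the partition depends on $\mu$. Suppose now that $\mu$ is unknown, and that prototypes $X_1',\dots,X_k'$ and $k^2$ further unlabelled points are public. All are drawn from $\mu$, independently of each other and of the data. Put
\[
q_k=\EXP\min\{2,\rho(X,X_1'),\dots,\rho(X,X_k')\}.
\]
By separability $q_k\to0$ for every $\mu$, see Cover and Hart \cite{CoHa}.

\begin{theorem}\label{t:proto}
Let $\omega=\rho$. There is a randomised rule for merging the Voronoi cells of the prototypes, using only $\tau$ and the public points, such that the classifier $\widetilde g_n$ obtained from \eqref{mech} on the merged cells satisfies, for every $\mu$,
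\[
\sup_{m\in\F}\EXP\{\Ex_m(\widetilde g_n)\}\le C\Lambda\bigl(R_{n,\alpha}+q_k+k^{-1/2}\bigr).
\]
\end{theorem}

\noindent
{\sc Remark 5.}
The bound contains no term that grows with $k$, in contrast to the term $k\tau$ for unmerged cells. The number of prototypes needed for the first term to dominate depends on $\mu$ and may be very large. We make no claim about the computational cost of merging.

\medskip
The last theorem shows that the logarithms in Corollary~\ref{cor} are not artefacts of the proof.

\begin{theorem}\label{t:sharp}
Let $\mu$ be uniform on $[0,1]^D$, let $\omega=\rho$ be the maximum distance, let $\alpha=1$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $D=\lceil100\log n\rceil$, then $\Rp_{n,1}\ge1/20$ and $R_{n,1}\le C/\log n$.
\item[(b)] If $D=n^2$, then $R_{n,1}\ge1/10$ and $R_N\le C\log\log n/\log n$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{s:proofs}

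By a minimax argument, it suffices to find a good partition for each prior $\pi$ on $\F$. If no good partition exists, random level sets of functions drawn from $\pi$ cut the space into many light pieces. These pieces support a family of regression functions that no procedure can learn.

\subsection{Auxiliary lemmas}

Put $\nu(A)=\int_Am\,d\mu$, let $m_+$ and $m_-$ be the positive and negative parts of $m$, and define
\[
\App_\mu(m,\Pa)=\sum_{A\in\Pa}\min\Bigl\{\int_Am_+\,d\mu,\int_Am_-\,d\mu\Bigr\}.
\]
This quantity is $1$-Lipschitz in $m\in L_1(\mu)$. The term belonging to $A$ is at most $\int_A|m-y|\,d\mu$ for every $y\in\mathbb R$. It equals the excess error on $A$ when $A$ receives the sign of $\nu(A)$. The wrong sign costs an additional $|\nu(A)|$, and can occur only if the estimate of $\nu(A)$ errs by at least $|\nu(A)|$. The standard deviation of $\nu_n(A)$ is at most $\sqrt{\mu(A)/n}$, and that of $\widetilde\nu_n(A)$ is at most $3/(\alpha\sqrt n)$. So the risk of the partitioning rule is at most
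\begin{equation}\label{risk}
\App_\mu(m,\Pa)+3\tau\sum_{A\in\Pa}\mu(A)^{1-\theta},
\end{equation}
where $(\theta,\tau)=(1/2,n^{-1/2})$ for raw data and $(\theta,\tau)=(1,(\alpha\sqrt n)^{-1})$ for privatised data. In the second case the sum is the number $|\Pa|$ of cells.

\begin{lemma}\label{l:minimax}
Let $\G\subset\F$, and let $\ell(m,\Pa)\ge0$ be Lipschitz in $m\in L_1(\mu)$, uniformly in $\Pa$. Suppose that for every finitely supported $\pi$ on $\G$ some partition satisfies $\int\ell(m,\Pa)\pi(dm)\le v$. Then for every $\varepsilon>0$ there is a random partition, taking finitely many values, with $\sup_{m\in\G}\EXP\,\ell(m,\Pa)\le v+\varepsilon$.
\end{lemma}

\begin{proof}
The class $\F$ is bounded and equicontinuous at each point, and $\X$ is separable. Every sequence in $\F$ therefore has a pointwise convergent subsequence, and $\G$ is totally bounded in $L_1(\mu)$. Passing to a fine net, we may assume $\G=\{m_1,\dots,m_M\}$.

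Suppose the convex hull of the vectors $(\ell(m_i,\Pa))_{i\le M}$ misses the open orthant $(-\infty,v+\varepsilon)^M$. A separating hyperplane then gives a probability vector $\pi$ with $\sum_i\pi_i\ell(m_i,\Pa)\ge v+\varepsilon$ for all $\Pa$, a contradiction.
\end{proof}

The next lemma adapts the greedy facility location method of Mettu and Plaxton \cite{MePl}; see also \cite{BCIS}. Let $d\le2$ be a continuous pseudometric on $\X$ with closed balls $B(x,t)$. For $0<\kappa\le2$, put
\begin{equation}\label{hard}
s(x)=\min\{t>0:t\,\mu(B(x,t))^\theta\ge\kappa\}\in[\kappa,2].
\end{equation}
The minimum exists by right continuity. Since $B(x,t)\subset B(z,t+d(x,z))$, we have $|s(x)-s(z)|\le d(x,z)$.

\begin{lemma}\label{l:greedy}
There are finitely many points $x_j$ and a Borel partition $\{A_j\}$ such that, with $s_j=s(x_j)$ and $B_j=B(x_j,s_j)$,
\[
B_j\subset A_j,\qquad\text{and}\qquad d(x,x_j)\le4s(x),\quad s_j\le5s(x)\quad\text{for }x\in A_j .
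\]
\end{lemma}

\begin{proof}
Go through the finitely many nonempty sets $\{2^l\le s<2^{l+1}\}$ in increasing order of $l$. In each, keep selecting a point $x$ whose distance from all previously selected points exceeds $4s(x)$, as long as one exists. For $i<j$ we have $s_i\le2s_j$, and hence $d(x_i,x_j)>2\max\{s_i,s_j\}$. The balls $B_j$ are thus disjoint. Each has mass at least $(\kappa/2)^{1/\theta}$, so the selection stops.

Let $A_j$ be the Voronoi cells of the $x_j$ with respect to $d$, with ties broken by index. The separation gives $B_j\subset A_j$. Every $x$ is within $4s(x)$ of a selected point, hence of the nearest one. Finally, $s_j\le s(x)+d(x,x_j)$.
\end{proof}

We call nonnegative functions $\psi_1,\dots,\psi_M\in\F$ \emph{disjoint} if the sets $\{\psi_j>0\}$ are pairwise disjoint. In that case
\[
m_\sigma=\frac12\sum_j\sigma_j\psi_j\in\F\qquad\text{for all }\sigma\in\{\pm1\}^M,
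\]
because at most two terms contribute to any difference $m_\sigma(x)-m_\sigma(z)$. The following is a form of Assouad's lemma.

\begin{lemma}\label{l:assouad}
Let the $\psi_j$ be disjoint and $b_j=\int\psi_j\,d\mu$. The risk of a classifier, averaged over all $m_\sigma$, is at least $\frac18\sum_jb_j$ in each of the following cases:
\begin{enumerate}
\item[(i)] it uses $n$ raw observations, and $n\int\psi_j^2\,d\mu\le1/3$ for all $j$;
\item[(ii)] it uses $n$ $\alpha$-LDP messages, $\alpha\le1$, and $b_j\le1/(3\alpha\sqrt n)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. We first show that the Kullback--Leibler divergence between the two laws of the observations is at most $1/3$. In case (i), this holds because labels with means $\pm y$, $0\le y\le1/2$, have divergence $y\log\frac{1+y}{1-y}\le4y^2$.

In case (ii) we use Theorem~1 of Duchi, Jordan and Wainwright \cite{DJW}: an $\alpha$-LDP kernel maps two laws at total variation distance $\Delta$ to laws with divergence at most $4(e^\alpha-1)^2\Delta^2$. Here $\Delta=b_j/2$. By the chain rule, the divergence for all messages is at most $n(e^\alpha-1)^2b_j^2\le3n\alpha^2b_j^2\le1/3$.

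By Pinsker's inequality, the total variation distance is at most $1/2$ in both cases. For any decision, the excess errors on $\{\psi_j>0\}$ under $m_\sigma$ and $m_{\sigma'}$ add up to $b_j/2$. The mean of their expectations is therefore at least $b_j/8$. Average over $\sigma$ and sum over $j$.
\end{proof}

The last lemma uses Poisson cuts, as in random binning \cite{RaRe}. Disjointly supported test functions were built from random partitions by Lee, Oveis Gharan and Trevisan \cite{LOT}, and from quantizers by Dereich, M\"uller-Gronbach and Ritter \cite{DMR}.

\begin{lemma}\label{l:cuts}
For every $\pi$, $\theta$ and $\tau$ there are finitely many disjoint $\psi_j\in\F$ with
\[
\int\psi_j^{1/\theta}d\mu\le\tau^{1/\theta}\quad\text{for all }j,\qquad
\sum_j\int\psi_j\,d\mu\ge\frac1{48}\int r_\pi\,d\mu .
\]
\end{lemma}

\begin{proof}
First we show that $r_\pi\in\F$. Let $r$ solve \eqref{balance} at $x$, and let $\delta=d_\pi(x,z)$. By the triangle inequality and $e^{-y}\ge1-y$,
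\[
(r+\delta)V_\pi(z,r+\delta)^\theta\ge(r+\delta)e^{-\delta/(r+\delta)}V_\pi(x,r)^\theta\ge rV_\pi(x,r)^\theta=\tau .
\]
So the solution at $z$ is at most $r+\delta$, and $|r_\pi(x)-r_\pi(z)|\le d_\pi(x,z)\le\omega(x,z)$.

For $a=2^{-l}$, $l\ge0$, define
\[
E_a=\{a\le r_\pi<2a\},\qquad
\phi_a(x)=\bigl(a/4-\operatorname{dist}(r_\pi(x),[a,2a])\bigr)_+ .
\]
Only finitely many $E_a$ are nonempty. Among these, keep either the even or the odd $l$, in such a way that $\sum_aa\mu(E_a)\ge\frac14\int r_\pi\,d\mu$. The corresponding $\phi_a$ belong to $\F$. They are disjoint, since $\phi_a>0$ only where $3a/4<r_\pi<9a/4$.

For each retained $a$, draw a Poisson process of cuts $(f,t)$ on $\F\times[-1,1]$ with the finite intensity $a^{-1}\pi(df)\,dt$. Partition $\X$ according to the values of all indicators $\IND_{\{f>t\}}$, and let $A(x)$ be the cell containing $x$. The number of cuts separating $x$ from $z$ is Poisson with mean $d_\pi(x,z)/a$. Hence, for $x\in E_a$,
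\[
\EXP\,\mu(A(x))=V_\pi(x,a)\le(\tau/a)^{1/\theta}.
\]

For a cell $A$, take the function $(f-t)_+$ for each cut with $f>t$ on $A$, and $(t-f)_+$ for each other cut. Let $\psi_{a,A}$ be the minimum of these functions and $\phi_a$. Then $\psi_{a,A}\in\F$, and it vanishes outside $A\cap\{\phi_a>0\}$. Keep only the cells with $\mu(A)\le4(\tau/a)^{1/\theta}$. The resulting functions are disjoint. They satisfy the first inequality of the lemma because $\psi_{a,A}\le a/4$.

Fix $x\in E_a$. By Markov's inequality, $A(x)$ is kept with probability at least $3/4$. With probability at least $e^{-1/2}$, no cut has $|f(x)-t|<a/4$. Both events occur with probability at least $e^{-1/2}-1/4>1/3$, and then $\psi_{a,A(x)}(x)=a/4$. The expected sum of the integrals is thus at least $\frac1{12}\sum_aa\mu(E_a)$. Some realisation attains at least this value.
\end{proof}

\subsection{Proof of Theorems \ref{t:pub} and \ref{t:priv}}

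\begin{proof}
For the \emph{lower bounds}, divide the functions of Lemma~\ref{l:cuts} by $3$. If $\theta=1/2$, they satisfy condition (i) of Lemma~\ref{l:assouad}. If $\theta=1$, they satisfy (ii). In the latter case they also satisfy (i) with $N$ in place of $n$, because $\psi_j^2\le\psi_j$ and $N\tau\le1$. Taking the supremum over $\pi$ gives all three lower bounds with $c=1/1152$.

For the \emph{upper bounds}, fix $\pi$ and define $s$ by \eqref{hard} with $d=d_\pi$ and $\kappa=\tau$. We claim that
\begin{equation}\label{softhard}
s(x)\le2\Lambda r_\pi(x).
\end{equation}
This is clear if $r_\pi(x)=1$. Otherwise $r=r_\pi(x)$ solves \eqref{balance}, so $V_\pi(x,r)\ge\tau^2$ and
\[
\mu(B(x,2\Lambda r))\ge V_\pi(x,r)-e^{-2\Lambda}\ge V_\pi(x,r)/2 .
\]
Therefore $2\Lambda r\,\mu(B(x,2\Lambda r))^\theta\ge\tau$, which proves \eqref{softhard}.

Let $\Pa=\{A_j\}$ be the partition of Lemma~\ref{l:greedy}. Its approximation error satisfies
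\[
\int\App_\mu(m,\Pa)\,\pi(dm)\le\sum_j\int_{A_j}d_\pi(x,x_j)\,\mu(dx)\le4\int s\,d\mu .
\]
For the estimation error, $\tau\le s_j\mu(B_j)^\theta\le s_j\mu(A_j)^\theta$ gives
\[
\tau\sum_j\mu(A_j)^{1-\theta}\le\sum_js_j\mu(A_j)\le5\int s\,d\mu .
\]
The $\pi$-average of \eqref{risk} is thus at most $19\int s\,d\mu\le38\Lambda\Gamma_\theta(\tau)$. By Lemma~\ref{l:minimax}, there is a random partition with
\begin{equation}\label{surrogate}
\sup_{m\in\F}\EXP\Bigl\{\App_\mu(m,\Pa)+3\tau\sum_{A\in\Pa}\mu(A)^{1-\theta}\Bigr\}\le39\Lambda\Gamma_\theta(\tau).
\end{equation}
This proves both upper bounds.
\end{proof}

\subsection{Proof of Theorem \ref{t:margin}}

\begin{proof}
Here constants may depend on $c^*$. Put
\[
R=\min\{R_{n,\alpha}(\F_\gamma),R_N(\F_\gamma)\},\qquad J=\lceil\tau^{-2}\rceil,\qquad \kappa=\Lambda^2\tau\in[\tau,2].
\]
For $f_1,\dots,f_J\in\F$, let $d(x,z)=\max_i|f_i(x)-f_i(z)|$, and define $s$ by \eqref{hard} with $\theta=1$. In Steps 1 and 2 we show that, for any choice of the $f_i$, any $a>0$ and $\eta=a/(300\Lambda^2)$,
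\begin{equation}\label{weak}
\min\bigl\{\eta\,\mu\{s>a\},\ \eta^{1+\gamma}\bigr\}\le\varepsilon:=C(R+\tau),
\end{equation}
where $C\ge1$. We may assume $\eta\,\mu\{s>a\}\ge\tau$. Then $a<2$ and $\mu\{s>a\}\ge\tau$.

\smallskip
\emph{Step 1: cutting into light cells.} The quantity $\mu\{s>t\}$ cannot halve at every step of length $\eta$ from $a/2$ to $a$. Hence there is $t\in[a/2,a]$ such that $E=\{s>t\}$ satisfies
\[
\mu\{s>t+\eta\}\ge\mu(E)/2 .
\]
For $x\in E$, \eqref{hard} gives $\mu(B(x,a/2))\le p:=2\kappa/a$. Note that $p\ge\tau$ and $2p\eta\le\tau/3$.

We split $E$ recursively until all cells have mass at most $2p$. The splitting rule follows an idea of Indyk \cite{Ind}. Let $A\subset E$ have mass greater than $2p$, and let $y_i$ be a median of $f_i$ on $A$. The set of $x\in A$ with $\max_i|f_i(x)-y_i|\le a/4$ has $d$-diameter at most $a/2$. Its mass is therefore at most $p<\mu(A)/2$. Consequently, for one of the functions $\varphi=\pm(f_i-y_i)$, the tail $G(u)=\mu(A\cap\{\varphi>u\})$ satisfies
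\[
G(0)\le\mu(A)/2,\qquad G(a/4)\ge\mu(A)/(4J).
\]
The interval $[0,a/4]$ contains at least $32\Lambda^2$ consecutive intervals of length $2\eta$, and $(1+\frac1{8\Lambda})^{32\Lambda^2}\ge e^{2\Lambda}\ge2J$. So one of them, with midpoint $u$, has
\[
G(u-\eta)\le\Bigl(1+\frac1{8\Lambda}\Bigr)G(u+\eta).
\]
Split $A$ into the upper part $A\cap\{\varphi>u\}$ and the rest, and mark the points of $A$ with $u-\eta<\varphi\le u+\eta$.

The upper part has mass between $\mu(A)/(4J)$ and $\mu(A)/2$. Hence the recursion stops, and each point lies in at most $\log_2(1/\tau)\le2\Lambda$ upper parts. The mass marked at a split is at most $1/(8\Lambda)$ times that of its upper part. So the total marked mass is at most $\mu(E)/4$.

For a final cell $A$, take for each split leading to $A$ the function $(\varphi-u)_+$ if $A$ lies in the upper part, and $(u-\varphi)_+$ otherwise. Let $\psi_A$ be the minimum of these functions, $(s-t)_+$ and $\eta$. Then $\psi_A\in\F$ vanishes outside $A$, and equals $\eta$ at each unmarked point of $A$ with $s>t+\eta$. Over all cells, such points have mass at least $\mu(E)/4$. Call $A$ good if $\mu\{\psi_A=\eta\}\ge\mu(A)/8$. The good cells have total mass at least $\mu(E)/8$.

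\smallskip
\emph{Step 2: enforcing the margin condition.} Put $q=\min\{\mu(E)/8,\ c^*\eta^\gamma/16\}$. Choose good cells with total mass in $[q-2p,q]$, and let $\Psi$ be the sum of their functions $\psi_A$.

The Hardy--Littlewood inequality states that the uncentred maximal function of a measure of mass at most $q$ on $\mathbb R$ exceeds $\lambda$ on a set of length at most $3q/\lambda$. Apply it with $\lambda=8q/\eta$ to the law of $\Psi$ restricted to $(0,\infty)$. We obtain $v\in(0,\eta/2)$ such that
\[
\mu\{v<\Psi\le v+y\}\le8qy/\eta\qquad\text{for all }y>0 .
\]
Form the functions $m_\sigma$ from the disjoint functions $(\psi_A-v)_+$ of the chosen cells. Since $\gamma\le1$,
\[
\mu\{0<|m_\sigma|\le y\}\le q\min\{1,16y/\eta\}\le16q(y/\eta)^\gamma\le c^*y^\gamma .
\]
So all $m_\sigma$ lie in $\F_\gamma$. Furthermore,
\[
\eta\mu(A)/16\le\int(\psi_A-v)_+\,d\mu\le2p\eta\le\tau/3 .
\]
Both cases of Lemma~\ref{l:assouad} apply, the first with $N$ observations. Thus
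\[
R\ge\eta(q-2p)/128\ge(\eta q-\tau)/128,
\]
and \eqref{weak} follows.

Set $a_0=300\Lambda^2\varepsilon^{1/(1+\gamma)}\ge\tau$. By \eqref{weak} and right continuity, $a\,\mu\{s>a\}\le300\Lambda^2\varepsilon$ for all $a\ge a_0$. As $s\le2$, integration gives $\int_{\{s>a_0\}}s\,d\mu\le C\Lambda^3\varepsilon$. By \eqref{margin}, every $m\in\F_\gamma$ therefore satisfies
\begin{equation}\label{band}
\int|m|\,\IND_{\{|m|\le58s\}}\,d\mu\le c^*(58a_0)^{1+\gamma}+58\int_{\{s>a_0\}}s\,d\mu\le C\Lambda^4\varepsilon .
\end{equation}

\smallskip
\emph{Step 3: the risk of the greedy partition.} Let $\{A_j\}$ be given by Lemma~\ref{l:greedy}, and fix $m\in\F_\gamma$. The variables in \eqref{mech} have subexponential norm at most $C/\alpha$. By Bernstein's inequality, a cell with $|\nu(A_j)|\ge\kappa$ receives the wrong sign with probability at most $2e^{-c\Lambda^2}\le C\tau$. So the risk is at most $C\tau+\sum_je_j$, where
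\[
e_j=\begin{cases}\min\{\int_{A_j}m_+\,d\mu,\int_{A_j}m_-\,d\mu\}&\text{if }|\nu(A_j)|\ge\kappa,\\[2pt]
\int_{A_j}|m|\,d\mu&\text{otherwise.}\end{cases}
\]
Let $\xi(x,z)=(|m(x)-m(z)|-d(x,z))_+$. Choose $z_j\in B_j$ at which $z\mapsto\int_{A_j}\xi(x,z)\mu(dx)$ does not exceed its average over $B_j$. Since $\mu(B_j)\ge\kappa/2\ge\tau/2$,
\begin{equation}\label{defect}
\sum_j\int_{A_j}\xi(x,z_j)\,\mu(dx)\le\frac2\tau\iint\xi\,d\mu\,d\mu .
\end{equation}
We claim that $e_j\le4W_j$, where
\[
W_j=\int_{A_j}\bigl(|m(x)|\,\IND_{\{|m(x)|\le58s(x)\}}+2\xi(x,z_j)\bigr)\mu(dx).
\]
The integrand is at least $|m(x)|$ whenever $|m(x)|\le29s(x)+\xi(x,z_j)$. For $x\in A_j$ we have $d(x,z_j)\le9s(x)$, and so
\[
|m(x)-m(z_j)|\le9s(x)+\xi(x,z_j).
\]
By symmetry assume $m(z_j)\ge0$. Then $\int_{A_j}m_-\,d\mu\le W_j$, which settles the case $|\nu(A_j)|\ge\kappa$. If $m(z_j)\le4s_j$, then $|m(x)|\le29s(x)+\xi(x,z_j)$ on $A_j$, and again $e_j\le W_j$.

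In the remaining case, $m(z_j)>4s_j$ and $|\nu(A_j)|<\kappa$. On $B_j$ we then have $m(x)\ge2s_j-\xi(x,z_j)$. Hence $\int_{A_j}m_+\,d\mu\ge2\kappa-W_j$, and $\kappa>\nu(A_j)\ge2\kappa-2W_j$. This gives $\kappa<2W_j$ and
\[
e_j=\nu(A_j)+2\int_{A_j}m_-\,d\mu\le4W_j .
\]

\smallskip
\emph{Step 4: choice of the $f_i$.} Let $\pi$ be finitely supported on $\F_\gamma$, and draw $m,f_1,\dots,f_J$ independently from $\pi$. For fixed $x,z$, exchangeability gives $\PROB\{\xi(x,z)>0\}\le1/(J+1)$. Since $\xi\le2$, the right-hand side of \eqref{defect} has expectation at most $4\tau$. By Step~3 and \eqref{band}, some choice of $f_1,\dots,f_J$ yields a partition whose $\pi$-average risk is at most $C\Lambda^4(R+\tau)$.

The laws of the samples under $m$ and $m'$ are within $n\|m-m'\|_1$ in total variation. By \eqref{excess}, the risk of any procedure is therefore $(n+1)$-Lipschitz in $m\in L_1(\mu)$. Lemma~\ref{l:minimax}, applied to the risk itself, completes the proof.
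\end{proof}

\subsection{Proof of Theorem \ref{t:proto}}

\begin{proof}
Let $T(x)$ be the prototype nearest to $x$, with ties broken by index. Let $\mu'$ be the image of $\mu$ under $T$, and let $\widehat\mu$ be the empirical distribution of the images of the $k^2$ further points. Put
\[
\delta=\int\min\{2,\rho(x,T(x))\}\,\mu(dx)+\|\mu'-\widehat\mu\|_1 .
\]
Then $\EXP\delta\le q_k+k^{-1/2}$, and $|\int f\,d\mu-\int f\,d\widehat\mu|\le\delta$ for all $f\in\F$. We now condition on the public points.

Choose a distribution on the partitions $\Pa$ of the set of prototypes that minimises, to within $\tau$,
\[
\sup_{m\in\F}\EXP\{\App_{\widehat\mu}(m,\Pa)+3\tau|\Pa|\}.
\]
Taking the first suitable rational probability vector makes this choice measurable. By \eqref{surrogate} for the design $\widehat\mu$, the value obtained is at most $40\Lambda\widehat\Gamma$, where $\widehat\Gamma$ is $\Gamma_1(\tau)$ computed for $\widehat\mu$.

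The merged cells are the sets $T^{-1}(A)$, $A\in\Pa$. Replacing first $m$ by $m\circ T$ and then $\mu'$ by $\widehat\mu$ gives
\[
\App_\mu(m,T^{-1}\Pa)\le\App_{\widehat\mu}(m,\Pa)+\delta .
\]
By \eqref{risk}, the conditional risk is at most $40\Lambda\widehat\Gamma+\delta$.

It remains to bound $\widehat\Gamma$. Take the functions $\psi_j$ of Lemma~\ref{l:cuts} for $\widehat\mu$, $\theta=1$ and any $\pi$. Put $\widehat b_j=\int\psi_j\,d\widehat\mu\le\tau$ and $b_j=\int\psi_j\,d\mu$. Since every $m_\sigma$ lies in $\F$, we have $\sum_j|b_j-\widehat b_j|\le2\delta$. Scale $\psi_j$ down so that its $\mu$-integral is $\min\{b_j,\tau\}/3$. Then Lemma~\ref{l:assouad} gives
\[
24R_{n,\alpha}\ge\sum_j\min\{b_j,\tau\}\ge\sum_j\widehat b_j-2\delta .
\]
Taking the supremum over $\pi$ yields $\widehat\Gamma\le48(24R_{n,\alpha}+2\delta)$. The theorem follows by taking expectations.
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}

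\begin{proof}
Both lower bounds use the functions $m_i(x)=x_i-1/2$, for which $\int|m_i|\,d\mu=1/4$.

\smallskip
\emph{Lower bound in (a).} Fix a partition, and write $\nu_i(A)=\int_Am_i\,d\mu$. For a unit vector $v$, Hoeffding's lemma gives $\EXP\exp(\lambda\sum_iv_im_i(X))\le e^{\lambda^2/8}$. Apply Jensen's inequality conditionally on $X\in A$, and optimise over $\lambda$ and $v$. This gives
\[
\sum_i\bigl(\nu_i(A)/\mu(A)\bigr)^2\le\tfrac12\log(1/\mu(A)).
\]
If $\mu(A)\ge n^{-2}$, it follows that $D^{-1}\sum_i|\nu_i(A)|\le\mu(A)/10$. If $\mu(A)<n^{-2}$, then with probability at least $1-1/n$ no $X_l$ lies in $A$, and on this event the sign of $\widetilde\nu_n(A)$ is symmetric. By \eqref{excess}, the risk averaged over $i$ is at least
\[
\frac12\Bigl(\frac14-\frac1{10}-\frac1{2n}\Bigr)\ge\frac1{20}.
\]
The bound is preserved by averaging over a random partition.

\smallskip
\emph{Lower bound in (b).} This is a hidden coordinate argument of the kind used in \cite{KLNRS,DuRo}. Fix the past messages, and let $M_0$ be the law of the next message when $m=0$. The kernel has a density $q(z\mid x,y)\in[1/e,e]$ with respect to $M_0$. Under $\pm m_i$, the message has density $1\pm c_i(z)\ge1/e$, where
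\[
c_i(z)=\EXP_{m=0}\{q(z\mid X,Y)\,Ym_i(X)\}.
\]
The variables $Ym_i(X)$ are orthogonal with second moment $1/12$, so Bessel's inequality gives $\sum_ic_i(z)^2\le e^2/12$. Bounding by the chi-squared divergence, the Kullback--Leibler divergence of $M_0$ relative to the law under $\pm m_i$ is at most $e\int c_i^2\,dM_0$. The sum over $i$ and both signs is at most $4$.

In the chain rule, all expectations over the past are taken under $m=0$. The corresponding sum for the whole sequence of messages is thus at most $4n$. For some $i$, both divergences are at most $4/n$, and the laws under $m_i$ and $-m_i$ are within $2\sqrt{2/n}$ in total variation. Since $\Ex_{m_i}(g)+\Ex_{-m_i}(g)=1/4$ for every $g$, we get $R_{n,1}\ge\frac18(1-2\sqrt{2/n})$.

\smallskip
For the upper bounds, identify $X$ with its independent binary digits, indexed by $(i,b)$ with $i\le D$ and $b\ge1$. The Walsh functions $\chi_S$, for finite sets $S$ of digits, form an orthonormal basis. Write $\widehat u(S)$ for the coefficients of $u$, and $X^{i,b}$ for $X$ with digit $(i,b)$ flipped. A flip moves coordinate $i$ inside a dyadic interval of length $2^{1-b}$. Hence every Lipschitz function $u$ satisfies
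\begin{equation}\label{flip}
\EXP|u(X)-u(X^{i,b})|\le2^{1-b}\,\EXP|\partial_iu(X)| .
\end{equation}
Moreover, $\sum_i|\partial_im|\le1$ almost everywhere for $m\in\F$.

\smallskip
\emph{Upper bound in (a).} Put $w(S)=\sum_{(i,b)\in S}b$ and $\ell=(\log n)/50$. Let $\Pi$ be the projection onto the span of the $\chi_S$ with $w(S)\le\ell$. Their number is
\[
M\le e^{10\ell}\prod_{i,b}(1+e^{-10b})\le\exp\Bigl(10\ell+\frac D{e^{10}-1}\Bigr)\le n^{1/4}.
\]
Let $u=m-m'$ with $m,m'\in\F$, and put $U=u|u|$. Then $(u(x)-u(z))^2\le2|U(x)-U(z)|$ and $\sum_i|\partial_iU|\le4|u|$. By \eqref{flip} and $\sum_bb2^{1-b}=4$,
\[
\sum_Sw(S)\widehat u(S)^2=\frac14\sum_{i,b}b\,\EXP(u(X)-u(X^{i,b}))^2\le8\|u\|_1 .
\]
Therefore $\|u\|_2^2\le\|\Pi u\|_2^2+8\|u\|_2/\ell$, which implies
\begin{equation}\label{nash}
\|u\|_2\le\|\Pi u\|_2+8/\ell .
\end{equation}

Let each dataholder release the $M$ values $Y\chi_S(X)$ with independent Laplace noise of variance $8M^2$. This is $1$-LDP. The averages estimate the coefficient vector of $\Pi m$ with mean squared error at most $9M^3/n\le9n^{-1/4}$. From a finite $1/n$-net of $\F$ in $L_2(\mu)$, choose the element $m'$ whose coefficients are closest to these averages. Then $\EXP\|\Pi(m-m')\|_2\le Cn^{-1/8}$. By \eqref{nash},
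\[
\EXP\{\Ex_m(\sign m')\}\le\EXP\|m-m'\|_2\le C/\log n .
\]

\smallskip
\emph{Upper bound in (b).} Austin \cite{Aus} showed that the functions of $\F$ essentially depend on few coordinates. For a nearly sharp bound we use the Fourier entropy inequality of Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS} in the following form. Let $g$ be a $\{0,1\}$-valued function of finitely many fair bits, and let $I(g)$ be the sum, over the bits, of the probability that flipping the bit changes $g$. Then, for every integer $\ell\ge2$,
\begin{equation}\label{entropy}
\sum_{0<|S|\le\ell}\widehat g(S)^2\log\frac1{\widehat g(S)^2}\le C\,I(g)\log\ell .
\end{equation}

Let $\bar m$ be the conditional expectation of $m\in\F$ given the first $\ell$ digits of each coordinate. Then $|m-\bar m|\le1/\ell$, and by \eqref{flip},
\[
\int_{-1}^1I(\IND_{\{\bar m>t\}})\,dt=\sum_{i,b}\EXP|\bar m(X)-\bar m(X^{i,b})|\le2 .
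\]
Averaging over shifts, we find thresholds $t_1,\dots,t_{2\ell}\in[-1,1]$ with spacing $1/\ell$ such that $g_j=\IND_{\{\bar m>t_j\}}$ satisfy
\[
\frac1\ell\sum_jI(g_j)\le2,\qquad\Bigl|\bar m+1-\frac1\ell\sum_jg_j\Bigr|\le\frac1\ell .
\]
In the expansion of $g_j$, keep the constant term and the terms with $|S|\le\ell$ and $\widehat g_j(S)^2\ge\ell^{-\ell}$. At most $M=\ell^\ell+1$ terms remain. By \eqref{entropy} and the identity $\sum_S|S|\widehat g(S)^2=I(g)/4$, the squared $L_2$ error is at most $CI(g_j)/\ell$.

Round the coefficients to multiples of $1/(2M)$, which changes the polynomial by at most $1/4$, and threshold it at $1/2$. By Chebyshev's inequality, the resulting indicator $g_j'$ differs from $g_j$ with probability at most $CI(g_j)/\ell$. Hence $m$ is within $C/\ell$ of $-1+\ell^{-1}\sum_jg_j'$ in $L_1(\mu)$.

These approximations lie in a fixed finite family $\mathcal H$ with
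\[
\log|\mathcal H|\le2\ell M\log\bigl((D\ell+1)^\ell(4M+1)\bigr)\le e^{C\ell\log\ell}\log D .
\]
By Hoeffding's inequality, minimising the empirical error over the signs of the members of $\mathcal H$ has risk at most $C/\ell+C\sqrt{\log|\mathcal H|/N}$. Take $\ell=\lfloor c\log n/\log\log n\rfloor$ with $c$ small. Then $\log|\mathcal H|\le n^{1/4}$ for large $n$, and the bound on $R_N$ follows.
\end{proof}

\end{document}
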